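\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,array}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\M}{\mathcal M}
\newcommand{\1}{\mathbf 1}
\newcommand{\dd}{\mathrm d}
\newcommand{\VaR}{\operatorname{VaR}}
\newcommand{\ES}{\operatorname{ES}}
\newcommand{\KL}{\operatorname{KL}}

\title{Growth-Optimal E-Backtesting of Expected Shortfall\\ without Value-at-Risk Forecasts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Expected Shortfall (ES) forecasts can be monitored without Value-at-Risk (VaR)
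forecasts by minimizing a betting capital over a family of VaR paths. Wang and
Yu proved that this is valid for an AR-GARCH family under a report margin, and
that it has power one when the true AR-GARCH parameter is supplied. We construct
an e-process that needs neither the margin nor the parameter. Against stable
AR-GARCH alternatives, its growth rate and first-order detection time are the
best possible, even among tests that know the parameter. We then determine how
much structure on VaR is needed. For any family of VaR paths with entropy rate
\(R\), the same construction grows against stationary ergodic alternatives at
least at a rate \(\Gamma(R)\) of rate--distortion type. A converse shows that no
e-process can guarantee more for all such families. At zero entropy rate, all
stationary ergodic under-reporting is detected. At every positive entropy rate,
power one can be impossible even against iid losses.
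\end{abstract}

\section{Introduction}

Banks that use internal models for market risk report Expected Shortfall (ES)
daily, and a supervisor must judge from realized losses whether the reports are
too low. An e-process allows the evidence to be inspected every day without
inflating the probability of a false alarm. Its exponential growth rate
determines how long under-reporting goes unnoticed.

The ES e-statistic of \citet{WWZ} takes a Value-at-Risk (VaR) forecast as a
second input. \citet{WY}, henceforth WY, dispense with this input. They model
the conditional VaR by an AR-GARCH recursion with parameter \(\theta\) and
residual quantile \(z\), and minimize the betting capital over \((\theta,z)\).
Their main result, Proposition~2, states that this minimum \(M_t(\lambda)\) is an
e-process if every report exceeds the VaR by a prescribed margin. Their
Proposition~4 bounds its expected log growth from above by a constant
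\(\gamma^\star\). Their Proposition~5 gives power one when \(\theta\) is fixed at
its true value. They give no power guarantee for unknown \(\theta\). Two questions
remain. How fast can evidence grow when both \(\theta\) and the VaR are unknown?
How much structure on the VaR is needed at all?

Recent optimality results concern other nulls. For iid data, \citet{RRa} and
\citet{DS} identify the best growth rate against a general composite null.
\citet{RRb} attain it with a single e-process under a lower semicontinuity
condition, and \citet{AKJ} give optimal identification procedures for ES under a
known moment bound. \citet{Sethi} obtain optimal sequential tests for finite
Markov chains. The null of WY is neither iid nor a set of finite Markov chains.
It is a nonconvex union, over predictable VaR paths, of conditional hypotheses
that allow arbitrary dependence. Table~\ref{tab} summarizes the comparison.

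\begin{table}[ht]
\centering
\caption{Power guarantees for related sequential tests.}\label{tab}
\small
\begin{tabular}{@{}>{\raggedright\arraybackslash}p{0.24\linewidth}
>{\raggedright\arraybackslash}p{0.35\linewidth}
>{\raggedright\arraybackslash}p{0.35\linewidth}@{}}
\toprule
Source & Null & Guarantee\\
\midrule
Ram and Ramdas; Degenne and Serr\'e & iid laws & Optimal growth rate\\
Sethi et al. & Finite Markov chains & Optimal first-order expected stopping time\\
WY & ES only; AR-GARCH VaR; report margin & Power one with \(\theta\) known\\
\midrule
Theorem~\ref{thm:garch} & ES only; AR-GARCH VaR; no margin &
Optimal growth and detection time with \(\theta\) unknown\\
Theorems~\ref{thm:lower} and~\ref{thm:upper} & ES only; any VaR family of
entropy rate \(R\) & Growth \(\Gamma(R)\), sharp over such families\\
\bottomrule
\end{tabular}
\end{table}

We answer both questions with one construction, in which the bet depends on the
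candidate VaR. It is valid under a larger null than that of WY. Under their
AR-GARCH alternative, assumed stable, its growth rate is the Kullback--Leibler
distance from the innovation law to the laws with acceptable ES. This rate is at
least \(\gamma^\star\), can be strictly larger, and cannot be improved by knowing
\(\theta\). For a general VaR family we bound the loss of growth in terms of the
family's entropy rate, and we show that the bound is sharp at every rate. We also
prove that the original statistic \(M_t(\lambda)\), with a small constant bet, has
power one when \(\theta\) is unknown.

Several ingredients are borrowed. Validity of an infimum follows by the
domination argument of WY; see also their Remark~4 and \citet{CLZ}. Bets that
depend on the candidate value are used by \citet{WR}, and mixing finite-memory
strategies is an idea from universal portfolio theory \citep{Algoet}. Our
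entropy rate is built on the sequential covers of \citet{RST}. The converse
combines soft covering \citep{Wyner} with the change of measure along a branch
of a tree due to \citet{Lyons}. Testing problems involving random codebooks for
memoryless channels are studied by \citet{WM} and \citet{Merhav}.

Section~\ref{sec:process} defines the e-process. Section~\ref{sec:garch} treats
AR-GARCH losses, and Section~\ref{sec:general} treats general VaR families.
Section~\ref{sec:conclusion} discusses the limits of the results. All proofs are
in Appendix~\ref{app}.

\section{From the ES e-statistic to an e-process without a margin}
\label{sec:process}

\subsection{The e-statistic and its boundary values}

Fix \(p\in(0,1)\). The data are \(X_0,(L_1,X_1),(L_2,X_2),\dots\), where \(L_t\) is
the loss on monitoring date \(t\) and \(X_t\) is side information in a Polish
space. Calibration data are part of \(X_0\). All laws are defined on the
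corresponding product space, and \(\F_t\) is generated by the data up to date
\(t\). The ES report \(r_t\) is predictable. Put \(Y_t=L_t-r_t\), and let \(F_t\) be
the conditional law of \(Y_t\) given \(\F_{t-1}\). The report is too low exactly
when \(\ES_p(F_t)>0\).

By \citet{RU}, every law \(G\) on \(\R\) satisfies
\begin{equation}\label{eq:RU}
\ES_p(G)=\min_{z\in\R}\Big\{z+\frac1{1-p}\int(y-z)_+\,G(\dd y)\Big\},
\end{equation}
and the lower \(p\)-quantile \(\VaR_p(G)\) is a minimizer. In terms of the gap
\(d\) between the ES report and a candidate VaR, the e-statistic of \citet{WWZ} is
\[
e(d,y)=\frac{(y+d)_+}{(1-p)d},\qquad 0<d<\infty,\quad y\in[-\infty,\infty].
\]
With \(0\cdot\infty=0\), we set \(e(0,y)=\infty\cdot\1_{\{y>0\}}\) and
\(e(\infty,y)=\1_{\{y>-\infty\}}/(1-p)\). These values make \(e\) lower
semicontinuous on the compact set \([0,\infty]\times[-\infty,\infty]\). For \(G\)
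on \(\R\), formula \eqref{eq:RU} gives
\begin{equation}\label{eq:equiv}
\ES_p(G)\le0\iff\int e(d,y)\,G(\dd y)\le1\ \text{ for some }d\in[0,\infty],
\end{equation}
and in that case \(d=-\VaR_p(G)\) works. This is a form of the representation of
buffered exceedance probabilities in \citet{MU}.

Let \(\iota(x)=x/(1+|x|)\) and \(\rho(x,x')=|\iota(x)-\iota(x')|\) on
\([-\infty,\infty]\). Let \(\M\) be the set of laws on \([-\infty,\infty]\) with the
associated Wasserstein metric, also written \(\rho\). This is a compact space,
and its topology is that of weak convergence.

\subsection{The null hypothesis and the e-process \(W_t\)}

A \emph{VaR family} is a collection of real predictable sequences \(q_t(\eta)\),
jointly Borel in the data and an index \(\eta\) from a standard Borel space. Write
\(d_t(\eta)=(r_t-q_t(\eta))_+\). The null \(\mathcal H_0\) consists of the laws for
which there is a predictable sequence \((d_t)\) such that, almost surely, for
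every \(n\),
\[
\int e(d_n,y)\,F_n(\dd y)\le1
\quad\text{and}\quad
(d_1,\dots,d_n)=(d_1(\eta),\dots,d_n(\eta))\ \text{ for some }\eta .
\]
The index \(\eta\) may depend on \(n\) and on the data. By \eqref{eq:equiv}, no
report is too low under \(\mathcal H_0\). Also by \eqref{eq:equiv},
\(\mathcal H_0\) contains the \emph{exact null}, under which some fixed \(\eta\)
satisfies
\[
\VaR_p(L_t\mid\F_{t-1})=q_t(\eta),\qquad \ES_p(L_t\mid\F_{t-1})\le r_t,
\qquad t\ge1 .
\]
The null of WY is the exact null of their family with an added margin condition.

A \emph{betting rule} is a polynomial with rational coefficients that maps
\([0,1]\times[-1,1]^{2m+1}\) into \([0,1)\), for some \(m\ge0\). Enumerate the rules
as \(b_1,b_2,\dots\) with \(b_1=0\), and put
\[
\lambda^j_t(d)=b_j\big(\iota(d),\iota(r_t),\iota(L_{t-1}),\iota(r_{t-1}),\dots,
\iota(L_{t-m}),\iota(r_{t-m})\big),
\]
where entries with a nonpositive date are replaced by zero. Define \(W_0=1\) and
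\begin{equation}\label{eq:W}
W_n=\sum_{j\ge1}2^{-j}\inf_\eta\prod_{t=1}^n
\Big\{1-\lambda^j_t(d_t(\eta))+\lambda^j_t(d_t(\eta))\,e(d_t(\eta),Y_t)\Big\}.
\end{equation}
The infima are measurable for the universal completion of \(\F_n\), which we use
without further comment. Note that \(W_n\ge1/2\). Let
\(\tau_c=\inf\{n:W_n\ge c\}\).

An \emph{e-process} for a null is a nonnegative adapted process whose expectation
at each bounded stopping time is at most one under every null law. A \emph{test
of level} \(1/c\) is a stopping time that is finite with probability at most
\(1/c\) under every null law.

\begin{proposition}\label{prop:valid}
For every VaR family, \((W_n)\) is an e-process for \(\mathcal H_0\), and
\(\tau_c\) is a test of level \(1/c\) for every \(c>1\).
\end{proposition}

\subsection{The growth benchmark}

For \(G\in\M\), define
\[
K_d(G)=\sup_{0\le u<1}\int\log\{1-u+u\,e(d,y)\}\,G(\dd y),
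\qquad K(G)=\min_{0\le d\le\infty}K_d(G).
\]
The next result identifies \(K\) as a divergence to the ES null. Such dual
formulas are known; see \citet{HT} for means and \citet{AKJ} for ES under a
moment constraint. We prove the version that we need.

\begin{proposition}\label{prop:K}
\textup{(a)} The function \(K\) is lower semicontinuous on \(\M\), invariant under
positive rescaling of \(y\), and takes values in \([0,-\log(1-p)]\). For \(G\) on
\(\R\), \(K(G)=0\) if and only if \(\ES_p(G)\le0\).

\textup{(b)} Let \(G\) be a law on \(\R\) with \(\int\log(1+y_+)\,\dd G<\infty\).
Then \(K(G)=\inf\{\KL(G\|P):\ES_p(P)\le0\}\). Moreover, for each \(\delta>0\) there
are a law \(P_G\) on \(\R\) and a \(G\)-a.s.\ positive function \(A_G\), both Borel in
\(G\), such that
\[
\ES_p(P_G)\le0,\quad \VaR_p(P_G)\le\VaR_p(G),\quad
A_G^{-1}\,\dd G\le \dd P_G,\quad \int\log A_G\,\dd G\le K(G)+\delta .
\]
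If \(K(G)=0\), then \(P_G=G\) and \(A_G=1\).
\end{proposition}

Our optimality statements use the following notion.

\begin{definition}
A number \(g\ge0\) is a \emph{rate limit} for a null \(\mathcal P\) under an
alternative \(Q\) if both of the following hold.
\begin{enumerate}
\item Every e-process \(W'\) for \(\mathcal P\) satisfies
\(\limsup_n n^{-1}\log W'_n\le g\) \(Q\)-almost surely.
\item Any tests \(\tau'_c\) of level \(1/c\) for \(\mathcal P\) satisfy
\(Q(\tau'_c\le(\log c)/g')\to0\) as \(c\to\infty\), for each \(g'>g\).
\end{enumerate}
\end{definition}

\section{AR-GARCH losses with unknown parameters}\label{sec:garch}

Let \(\Theta\) be a compact set of vectors \(\theta=(\phi,\omega,\alpha,\beta,v)\)
with \(\omega>0\), \(\alpha,v\ge0\) and \(0\le\beta\le1\). The parameter set of WY
is one example. Start from \(\sigma^2_{t_0}(\theta)=\omega+\beta v\) at a fixed
date \(t_0\le1\), with the earlier losses included in \(X_0\), and set
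\[
\sigma_t^2(\theta)=\omega+\alpha(L_{t-1}-\phi L_{t-2})^2+\beta\sigma^2_{t-1}(\theta),
\qquad t>t_0 .
\]
The \emph{AR-GARCH family} is \(q_t(\theta,z)=\phi L_{t-1}+\sigma_t(\theta)z\),
for \((\theta,z)\in\Theta\times\R\).

We consider the alternative \(Q\) of WY, Propositions~4 and~5. For some
\(\theta_0\in\Theta\),
\begin{equation}\label{eq:alt}
\begin{gathered}
L_t=\phi_0L_{t-1}+\sigma_t(\theta_0)Z_t,\qquad
r_t=\phi_0L_{t-1}+\sigma_t(\theta_0)\tilde r,\\
Z_t\mid\F_{t-1}\sim F,\qquad \tilde r<\ES_p(F)<\infty .
\end{gathered}
\end{equation}
To handle unknown \(\theta_0\), we add the stability conditions
\begin{equation}\label{eq:stable}
|\phi_0|<1,\qquad \E\log(\alpha_0Z_1^2+\beta_0)<0,\qquad
\E|Z_1|^\zeta<\infty\ \text{ for some }\zeta>0 .
\end{equation}
The last two hold if \(\E Z_1^2\le1\) and \(\alpha_0+\beta_0<1\). Let \(F^\circ\) be
the law of \(Z_1-\tilde r\), and put
\[
\kappa=K(F^\circ)=\inf\{\KL(F\|P):\ES_p(P)\le\tilde r\}>0 .
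\]
Let \(\mathcal P_0\) be the set of laws obtained from \(Q\) by replacing \(F\) with
an innovation law \(P\) such that \(\ES_p(P)\le\tilde r\) and
\(\VaR_p(P)\le\VaR_p(F)\). This is a small part of the exact null, in which
\(\theta_0\) is known and the innovations are iid.

WY assume \(\VaR_p(F)\le\tilde r-\varepsilon\), where \(\varepsilon>0\) is their
margin. They show that every betting process with values in \([0,1-p]\) satisfies
\[
\frac1n\E_Q\log M_n(\lambda)\le\gamma^\star
=\inf_{\varepsilon\le d<\infty}\ \max_{0\le u\le1-p}
\int\log\{1-u+u\,e(d,y)\}\,F^\circ(\dd y).
\]

\begin{theorem}\label{thm:garch}
Let \(W\) be built from the AR-GARCH family, and let \(Q\) satisfy \eqref{eq:alt}
and \eqref{eq:stable}.
\begin{enumerate}
\item[\textup{(a)}] We have \(n^{-1}\E_Q\log W_n\to\kappa\) and, \(Q\)-almost surely,
\[
\lim_{n\to\infty}\frac{\log W_n}{n}=\kappa,\qquad
\lim_{c\to\infty}\frac{\tau_c}{\log c}=\frac1\kappa .
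\]
\item[\textup{(b)}] The number \(\kappa\) is a rate limit for \(\mathcal P_0\) under
\(Q\). Every e-process \(W'\) for \(\mathcal P_0\) satisfies
\(\E_Q\log W'_n\le n\kappa\) for all \(n\).
\item[\textup{(c)}] If \(\VaR_p(F)\le\tilde r-\varepsilon\), then all laws in
\(\mathcal P_0\) satisfy the margin condition of WY, and \(\kappa\ge\gamma^\star\).
\end{enumerate}
\end{theorem}

The process \(W\) does not depend on \(\theta_0\), \(F\) or \(\tilde r\). Thus, to
first order, nothing is lost by leaving the parameter unknown, dropping the
margin, or allowing dependent innovations under the null.

\begin{example}
The inequality \(\kappa\ge\gamma^\star\) can be strict. Let \(\varepsilon\le1\), and
let \(F^\circ\) put mass \(p\) at \(-1\) and mass \(1-p\) at \(x>0\). Because bets are
capped at \(1-p\) in \(\gamma^\star\), letting \(d\to\infty\) gives
\(\gamma^\star\le\log(1+p)\). The limit law with \(x=\infty\) has \(K_d=\infty\) for
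all finite \(d\). Lower semicontinuity therefore gives \(\kappa\to-\log(1-p)\) as
\(x\to\infty\). At \(p=0.975\), these two constants are about \(0.68\) and \(3.69\).
\end{example}

\section{The cost of a large VaR family}\label{sec:general}

Theorem~\ref{thm:garch} uses the AR-GARCH family only through a bound on its
size. We now measure the size of an arbitrary family and compute its cost.

\subsection{Entropy rates and stationary alternatives}

\begin{definition}\label{def:entropy}
A VaR family has \emph{entropy rate at most} \(R\in[0,\infty)\) under \(Q\) if, for
every \(\delta>0\), there are nonrandom finite sets \(\mathcal C_n\) of predictable
\([0,\infty]\)-valued sequences such that
\(\limsup_n n^{-1}\log|\mathcal C_n|\le R+\delta\) and
\[
\limsup_{n\to\infty}\ \sup_\eta\ \min_{\hat d\in\mathcal C_n}\
\frac1n\sum_{t=1}^n\rho(d_t(\eta),\hat d_t)\le\delta\qquad Q\text{-a.s.}
\]
\end{definition}

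\begin{definition}\label{def:stationary}
A law \(Q\) is \emph{asymptotically stationary with limit} \(\Pi\) if an extension
of the probability space carries a stationary ergodic sequence
\((\bar L_t,\bar r_t)_{t\in\mathbb Z}\) and random laws
\(\bar F_t=\Phi(\bar r_t,\bar L_{t-1},\bar r_{t-1},\dots)\) on \(\R\), with
\(\Phi\) measurable, such that \(\bar F_0\sim\Pi\) and
\[
\frac1n\sum_{t=1}^n\{\rho(L_t,\bar L_t)+\rho(r_t,\bar r_t)+\rho(F_t,\bar F_t)\}
\to0\qquad\text{a.s.}
\]
\end{definition}

Definition~\ref{def:stationary} covers every stationary ergodic sequence
\((L_t,r_t)\) when \(\F_{t-1}\) is generated by \(r_t\) and the earlier losses and
reports. This is immediate if the infinite past is observed. If observation
starts at date one, it follows from martingale convergence and the generalized
ergodic theorem of \citet{Breiman}.

\begin{proposition}\label{prop:garch}
\textup{(a)} The AR-GARCH family has entropy rate zero under any law for which
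\(\log(1+|L_n|+|r_n|)=o(n)\) almost surely.

\textup{(b)} A law satisfying \eqref{eq:alt} and \eqref{eq:stable} has this
property. It is asymptotically stationary, and its limit \(\Pi\) is concentrated
on positive rescalings of \(F^\circ\).
\end{proposition}

\begin{example}
Assume the growth condition in Proposition~\ref{prop:garch}(a). Allowing the VaR
to depart arbitrarily from the AR-GARCH formula on at most \(\sqrt n\) of the
first \(n\) dates keeps the entropy rate at zero, since the same covers work.
Alternatively, let the VaR switch between two unknown AR-GARCH candidates, at
most \(\pi n+C\) times by date \(n\), for fixed \(C\) and \(\pi\le1/2\). Counting the
switching patterns shows that the entropy rate is at most
\(-\pi\log\pi-(1-\pi)\log(1-\pi)\).
\end{example}

\subsection{The guaranteed growth rate}

For a law \(\Pi\) on \(\M\), define
\begin{equation}\label{eq:Gamma}
\Gamma_\Pi(R)=\min\big\{\E K(G):\ H\sim\Pi,\ \ \E[G\mid H]=H,\ \
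\E\KL(G\|H)\le R\big\},
\end{equation}
where the minimum is over random pairs \((H,G)\) in \(\M^2\). It is attained,
because \(\M\) is compact and \(K\) and \(\KL\) are lower semicontinuous.

Here \(H\) stands for the true conditional law of \(Y_t\), and \(G\) for its law
given an additional signal that carries at most \(R\) nats of information about
\(Y_t\). Informally, choosing among \(e^{nR}\) VaR paths in hindsight can imitate
such a signal. Since ES is concave in the law, the signal can make the report
look adequate.

\begin{theorem}\label{thm:lower}
If \(Q\) is asymptotically stationary with limit \(\Pi\), and the VaR family has
entropy rate at most \(R\) under \(Q\), then
\[
\liminf_{n\to\infty}\frac1n\log W_n\ge\Gamma_\Pi(R)\qquad Q\text{-a.s.}
\]
\end{theorem}

At zero entropy rate, \(\Gamma_\Pi(0)=\int K\,\dd\Pi\). This is positive exactly
when \(\ES_p(\bar F_0)>0\) with positive probability. In particular, the AR-GARCH
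version of \(W\) has power one against every stationary ergodic sequence of losses
and reports with \(\E\log(1+|L_1|+|r_1|)<\infty\) in which ES, given the past, is
understated with positive probability. The losses need not follow an AR-GARCH
model, and the reports may be arbitrarily conservative on the other dates.

When under-reporting is persistent, constant bets suffice for power one, and
stationarity can be dropped.

\begin{proposition}\label{prop:constant}
Let the VaR family have entropy rate zero under \(Q\). Assume one of the following.
\begin{enumerate}
\item[\textup{(i)}] There is a weakly compact set of laws on \(\R\), all with
positive ES, that almost surely contains \(F_t\) on a set of dates of density one.
\item[\textup{(ii)}] The law \(Q\) is asymptotically stationary, and
\(\ES_p(\bar F_0)>0\) almost surely.
\end{enumerate}
Then, for every sufficiently small \(u>0\),
\[
\liminf_{n\to\infty}\frac1n\log\inf_\eta\prod_{t=1}^n
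\{1-u+u\,e(d_t(\eta),Y_t)\}>0\qquad Q\text{-a.s.}
\]
\end{proposition}

Rational constants are betting rules, so \(W\) grows exponentially in both cases.
With \(\lambda_t=u\), the statistic \(M_n(\lambda)\) of WY is the infimum of the
same products over a subset of the AR-GARCH family, so it also grows
exponentially. Under \eqref{eq:stable}, this extends their Proposition~5 from
known to unknown \(\theta_0\).

\subsection{Sharpness at every entropy rate}

\begin{theorem}\label{thm:upper}
Let \(\sigma_t>0\) be predictable, let \(\xi_t=Y_t/\sigma_t\), and let \(H_t\) be
the conditional law of \(\xi_t\) given \(\F_{t-1}\) under \(Q\). Suppose that
\((H_t,\xi_t)_{t\ge1}\) is stationary and ergodic, with
\(\E\log(1+(\xi_1)_+)<\infty\) and \(H_1\sim\Pi\).

For every \(R\ge0\) and \(\delta>0\), there is a VaR family of entropy rate at most
\(R\) such that \(\Gamma_\Pi(R)+\delta\) is a rate limit for its exact null under
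\(Q\). If \(\Gamma_\Pi(R_0)=0\) for some \(R_0<R\), the family can be chosen so that
no test of level less than one has power one against \(Q\).
\end{theorem}

\begin{remark}
Theorems~\ref{thm:lower} and~\ref{thm:upper} match in two settings. For a
stationary ergodic sequence with observed infinite past and the stated
logarithmic moment, take \(\sigma_t=1\); the two laws \(\Pi\) coincide. Under
\eqref{eq:alt} and \eqref{eq:stable}, take \(\sigma_t=\sigma_t(\theta_0)\), so that
\(H_t=F^\circ\). The law \(\Pi\) in Theorem~\ref{thm:lower} is then that of a random
rescaling of \(F^\circ\), and it gives the same function \(\Gamma\). Indeed, a
rescaling of \(F^\circ\) determines its scale, so we can divide both members of a
feasible pair by that scale. Conversely, we can multiply both by an independent
scale. Neither operation changes \(K\) or \(\KL\). In both settings,
\(\Gamma_\Pi(R)\) is exactly the growth rate that can be guaranteed for all
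families of entropy rate at most \(R\), and \(W\) attains it without knowing
\(Q\) or \(R\).
\end{remark}

\begin{example}\label{ex:threshold}
No positive entropy rate guarantees consistency. A law with mass \((1-p)x\) at
\(1\), mass \((1-p)x'\) at \(-1\), and the rest at \(-2\) has
\(\ES_p=\min\{1,\,2x-1,\,3x+x'-2\}\), by \eqref{eq:RU}. For small \(h>0\), let \(G_1\)
and \(G_2\) correspond to \((x,x')=(\frac12,\frac12+h)\) and
\((\frac12+h,\frac12-3h)\). Both have ES zero, while \(H=(G_1+G_2)/2\) has ES
\(h/2\). Let \(Y_t\) be iid with law \(H\), so that every report is too low. Then
\(\Gamma_\Pi(R_0)=0\) for \(R_0=\{\KL(G_1\|H)+\KL(G_2\|H)\}/2\), which tends to zero
with \(h\). Hence, for each \(R>0\), there are an iid under-reporting alternative
and a family of entropy rate at most \(R\) for which power one is impossible.
\end{example}

\section{Conclusion}\label{sec:conclusion}

ES reports can be backtested without a VaR forecast, a report margin, or known
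AR-GARCH parameters, at the best possible exponential rate. The property of the
AR-GARCH family that makes this possible is its zero entropy rate. For larger
families, \eqref{eq:Gamma} gives the exact worst-case growth rate.

These results are first-order and asymptotic. We have not implemented
\eqref{eq:W}, and we make no claim about its performance in short samples.
Theorem~\ref{thm:upper} concerns least favorable families, so outside the setting
of Theorem~\ref{thm:garch} a particular family may permit faster growth than
\(\Gamma_\Pi(R)\).

\begin{thebibliography}{99}\small
\setlength{\itemsep}{0pt}
\bibitem[Agrawal et~al.(2021)]{AKJ} Agrawal, S., Koolen, W.~M. and Juneja, S.
(2021). Optimal best-arm identification methods for tail-risk measures.
\emph{Advances in Neural Information Processing Systems} 34.
\bibitem[Algoet(1992)]{Algoet} Algoet, P. (1992). Universal schemes for
prediction, gambling and portfolio selection. \emph{Annals of Probability} 20.
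\bibitem[Breiman(1957)]{Breiman} Breiman, L. (1957). The individual ergodic
theorem of information theory. \emph{Annals of Mathematical Statistics} 28.
\bibitem[Casgrain et~al.(2024)]{CLZ} Casgrain, P., Larsson, M. and Ziegel, J.
(2024). Sequential testing for elicitable functionals via supermartingales.
\emph{Bernoulli} 30.
\bibitem[Degenne and Serr\'e(2026)]{DS} Degenne, R. and Serr\'e, G. (2026). The
optimal rates of sequential testing and bandit identification. arXiv:2612.05673.
\bibitem[Durrett(2019)]{Durrett} Durrett, R. (2019). \emph{Probability: Theory
and Examples}, 5th ed. Cambridge University Press.
\bibitem[Honda and Takemura(2015)]{HT} Honda, J. and Takemura, A. (2015).
Non-asymptotic analysis of a new bandit algorithm for semi-bounded rewards.
\emph{Journal of Machine Learning Research} 16.
\bibitem[Lyons(1997)]{Lyons} Lyons, R. (1997). A simple path to Biggins'
martingale convergence for branching random walk. In \emph{Classical and Modern
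Branching Processes}. Springer.
\bibitem[Mafusalov and Uryasev(2018)]{MU} Mafusalov, A. and Uryasev, S. (2018).
Buffered probability of exceedance: mathematical properties and optimization.
\emph{SIAM Journal on Optimization} 28.
\bibitem[Merhav(2026)]{Merhav} Merhav, N. (2026). Soft covering through the lens
of hypothesis testing. arXiv:2605.19573.
\bibitem[Nelson(1990)]{Nelson} Nelson, D.~B. (1990). Stationarity and persistence
in the GARCH(1,1) model. \emph{Econometric Theory} 6.
\bibitem[Rakhlin et~al.(2015)]{RST} Rakhlin, A., Sridharan, K. and Tewari, A.
(2015). Sequential complexities and uniform martingale laws of large numbers.
\emph{Probability Theory and Related Fields} 161.
\bibitem[Ram and Ramdas(2026a)]{RRa} Ram, A. and Ramdas, A. (2026a). The optimal
betting wealth growth rate. arXiv:2604.25280.
\bibitem[Ram and Ramdas(2026b)]{RRb} Ram, A. and Ramdas, A. (2026b). Power-one
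sequential tests for \(\mathcal P\) against \(\mathcal P^c\). arXiv:2604.03218.
\bibitem[Rockafellar and Uryasev(2002)]{RU} Rockafellar, R.~T. and Uryasev, S.
(2002). Conditional value-at-risk for general loss distributions. \emph{Journal
of Banking and Finance} 26.
\bibitem[Sethi et~al.(2026)]{Sethi} Sethi, A., Sagar, K.~S., Agrawal, S., Basu, D.
and Karthik, P.~N. (2026). Asymptotically optimal sequential testing with
Markovian data. arXiv:2602.17587.
\bibitem[Sion(1958)]{Sion} Sion, M. (1958). On general minimax theorems.
\emph{Pacific Journal of Mathematics} 8.
\bibitem[Wang et~al.(2026)]{WWZ} Wang, Q., Wang, R. and Ziegel, J. (2026).
E-backtesting. \emph{Management Science}. arXiv:2209.00991.
\bibitem[Wang and Yu(2026)]{WY} Wang, R. and Yu, J. (2026). E-backtesting
Expected Shortfall without Value-at-Risk forecasts under time-series models.
arXiv:2610.17681.
\bibitem[Waudby-Smith and Ramdas(2024)]{WR} Waudby-Smith, I. and Ramdas, A.
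(2024). Estimating means of bounded random variables by betting. \emph{Journal of
the Royal Statistical Society, Series B} 86.
\bibitem[Weinberger and Merhav(2015)]{WM} Weinberger, N. and Merhav, N. (2015).
Channel detection in coded communication. arXiv:1509.01806.
\bibitem[Wyner(1975)]{Wyner} Wyner, A.~D. (1975). The common information of two
dependent random variables. \emph{IEEE Transactions on Information Theory} 21.
\end{thebibliography}

\appendix
\section{Proofs}\label{app}

Theorem~\ref{thm:garch} is proved after Theorem~\ref{thm:lower}, on which it
depends.

\subsection{Validity and the growth benchmark}

\begin{proof}[Proof of Proposition~\ref{prop:valid}]
Take \((d_t)\) from the definition of \(\mathcal H_0\). Each \(\lambda_t^j(d_t)\) is
predictable, so
\[
S_n=\sum_j2^{-j}\prod_{t\le n}\{1-\lambda_t^j(d_t)+\lambda_t^j(d_t)e(d_t,Y_t)\}
\]
is a nonnegative supermartingale with \(S_0=1\). Almost surely,
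\((d_1,\dots,d_n)\) is among the sequences over which the infima in \eqref{eq:W}
are taken. Hence \(W_n\le S_n\). Apply optional stopping and Ville's inequality
to \(S\).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:K}]
(a) For \(u<1\), the integrand defining \(K_d\) is lower semicontinuous in \((d,y)\)
and bounded below. Hence \(K_d(G)\) is lower semicontinuous in \((d,G)\). Its
minimum over the compact range of \(d\) is therefore attained and lower
semicontinuous in \(G\). Taking \(u=0\) and \(d=\infty\) gives the two bounds. Scale
invariance follows from \(e(\sigma d,\sigma y)=e(d,y)\).

If \(\int e(d,\cdot)\,\dd G\le1\), Jensen's inequality gives \(K_d(G)=0\). Otherwise
a bounded truncation of \(e(d,\cdot)\) has mean greater than one, and
differentiating at \(u=0\) gives \(K_d(G)>0\). Now use \eqref{eq:equiv}.

(b) If \(\ES_p(P)\le0\) and \(d=-\VaR_p(P)\), every factor \(1-u+ue(d,\cdot)\) has
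\(P\)-mean at most one. The Gibbs inequality then gives
\begin{equation}\label{eq:gibbs}
K(G)\le K_{-\VaR_p(P)}(G)\le\KL(G\|P).
\end{equation}
The properties claimed for \(P_G\) imply \(\KL(G\|P_G)\le K(G)+\delta\). It thus
remains to construct \(P_G\) and \(A_G\) when \(K(G)>0\).

Write \(g(d,u)=\int\log\{1-u+ue(d,y)\}\,\dd G\) for \(u\in[0,1]\). For \(0<h<1\),
\[
g(d,(1-h)u)\ge g(d,u)+\log(1-h).
\]
By dominated convergence, \(g\) is continuous on \((0,\infty]\times[0,1-h]\). So
\(d\mapsto K_d(G)\) is a uniform limit of continuous functions on \((0,\infty]\),
and it equals \(\sup_{u\in[0,1]}g(d,u)\). Since \(K(G)>0\), the law \(G\) charges
\((0,\infty)\), and \(K_0(G)=\infty\). Hence some positive rational \(d\) satisfies
\(K_d(G)\le K(G)+\delta\). Take the first in a fixed enumeration. Let \(u\) be the
smallest maximizer of the upper semicontinuous function \(g(d,\cdot)\) on
\([0,1]\). Both choices are Borel in \(G\).

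Put \(A=A_G=1-u+ue(d,\cdot)\). It is positive \(G\)-a.s., because \(g(d,u)\ge0\).
For \(A'=1\) and for \(A'=e(d,\cdot)\), optimality of \(u\) gives
\(h^{-1}\int\log\{1+h(A'/A-1)\}\,\dd G\le0\). Fatou's lemma as \(h\downarrow0\)
yields \(\int A'/A\,\dd G\le1\). In particular, \(A^{-1}\dd G\) has mass at most one.
Let \(P_G\) be this measure with the missing mass placed at \(-d\). Since
\(e(d,-d)=0\), we have \(\int e(d,\cdot)\,\dd P_G\le1\), and so \(\ES_p(P_G)\le0\).

Finally, let \(y_0=\VaR_p(G)\). If \(y_0\le-d\), then \(A\le1\) on
\((-\infty,y_0]\), so \(P_G\) gives this interval mass at least \(p\). If \(y_0>-d\),
then Chebyshev's association inequality for the nonincreasing function
\(A^{-1}\) gives
\[
P_G((y_0,\infty))\le G((y_0,\infty))\int A^{-1}\,\dd G\le1-p .
\]
In both cases \(\VaR_p(P_G)\le y_0\).
\end{proof}

\subsection{The AR-GARCH family}

\begin{proof}[Proof of Proposition~\ref{prop:garch}]
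(a) Let \(m_n\) be one plus the largest absolute value of a loss or report up to
date \(n\), including the initial losses. Then \(m_n=e^{o(n)}\) a.s. For \(t\le n\),
\(\sigma_t^2(\theta)\) is a sum of \(O(n)\) terms of the forms \(\beta^i\omega\),
\(\beta^iv\) and \(\beta^i\alpha(L_l-\phi L_{l-1})^2\), with \(i=O(n)\). On the convex
hull of \(\Theta\), this sum and its partial derivatives are \(O(n^2m_n^2)\), and
the sum is bounded away from zero. So \(\sigma_t(\cdot)\) has supremum and
Lipschitz constant \(e^{o(n)}\), uniformly in \(t\le n\).

Fix \(\delta>0\). For large \(n\), all \(z\ge e^{\delta n}\) give \(d_t(\theta,z)=0\),
and all \(z\le-e^{\delta n}\) give \(d_t(\theta,z)\ge e^{\delta n/2}\), for every
\(t\le n\) and \(\theta\). Clipping \(z\) to \([-e^{\delta n},e^{\delta n}]\) therefore
changes the gaps by \(o(1)\) in the metric \(\rho\), uniformly. On
\(\Theta\times[-e^{\delta n},e^{\delta n}]\), the maps \(d_t\), \(t\le n\), are
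\(e^{2\delta n}\)-Lipschitz for large \(n\). This set has a nonrandom
\(e^{-3\delta n}\)-net with \(O(e^{19\delta n})\) points. The gap sequences of the net
points approximate all gap sequences with uniform error \(o(1)\). Since \(\delta\)
is arbitrary, the entropy rate is zero.

(b) We couple with the stationary solution of \citet{Nelson}. Extend \((Z_t)\) to
a two-sided iid sequence, and put \(\psi_t=\alpha_0Z_t^2+\beta_0\). As
\(a\downarrow0\), \((\psi_1^a-1)/a\) decreases to \(\log\psi_1\). So
\eqref{eq:stable} gives \(\E\psi_1^a<1\) for some \(0<a\le\min\{1,\zeta\}/2\).
Define
\[
\bar\sigma_t^2=\omega_0\sum_{i\ge0}\prod_{l=1}^i\psi_{t-l},\qquad
\bar L_t=\sum_{i\ge0}\phi_0^i\bar\sigma_{t-i}Z_{t-i},\qquad
\bar r_t=\phi_0\bar L_{t-1}+\bar\sigma_t\tilde r .
\]
By subadditivity of small powers, \(\bar\sigma_t\) and \(\bar L_t\) have finite
moments of order \(2a\). These sequences are jointly stationary and ergodic. By the
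Borel--Cantelli lemma, they and \(Z_t\) grow subexponentially in \(|t|\).

Write \(\sigma_t=\sigma_t(\theta_0)\). The difference
\(\sigma_t^2-\bar\sigma_t^2=(\sigma_1^2-\bar\sigma_1^2)\psi_1\cdots\psi_{t-1}\)
decays exponentially, and both squares are at least \(\omega_0\). Since
\[
L_t-\bar L_t=\phi_0(L_{t-1}-\bar L_{t-1})+(\sigma_t-\bar\sigma_t)Z_t,
\]
we get \(L_t-\bar L_t\to0\) and \(r_t-\bar r_t\to0\) a.s. This proves the growth
condition.

The law \(F_t\) is \(F^\circ\) rescaled by \(\sigma_t\). Let \(\bar F_t\) be
\(F^\circ\) rescaled by \(\bar\sigma_t\). Then
\(\rho(F_t,\bar F_t)\le|\log(\sigma_t/\bar\sigma_t)|\to0\). Finally,
\eqref{eq:stable} forces \(\beta_0<1\), so
\(\bar\sigma_t^2=\sum_{i\ge0}\beta_0^i\{\omega_0+\alpha_0(\bar L_{t-1-i}-\phi_0\bar L_{t-2-i})^2\}\).
Thus \(\bar F_t\) is a measurable function of the past, as required.
\end{proof}

\subsection{Lower bounds on growth}

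For integers \(k\ge2\), put
\[
e_k(d,y)=\min\Big\{k,\ \inf_{d',y'}\big[e(d',y')+k\rho(d,d')+k\rho(y,y')\big]\Big\}.
\]
These functions are \(k\)-Lipschitz and take values in \([0,k]\). They increase to
\(e\) because \(e\) is lower semicontinuous. For \(u\in T_k=[0,1-1/k]\), let
\(\ell_k(u,d,y)=\log\{1-u+ue_k(d,y)\}\). This function is continuous, and it is
concave and \(k^2\)-Lipschitz in \(u\). For continuous \(f\) on
\(\M\times[-\infty,\infty]\), write
\(\langle f\rangle=\iint f(H,y)\,H(\dd y)\,\Pi(\dd H)\).

The following lemma is the main step. It provides a single function \(f\), which
does not involve the VaR, against which the log factors of all candidates can be
compared.

\begin{lemma}\label{lem:dual}
Let \(g<\Gamma_\Pi(R)\). There are \(k\ge2\), \(s>0\), a continuous real function
\(f\), and a continuous \(b:\M\times[0,\infty]\to T_k\) such that
\(\langle f\rangle-sR>g\) and
\begin{equation}\label{eq:cert}
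\int\exp\Big\{\frac{f(H,y)-\ell_k(b(H,d),d,y)}{s}\Big\}\,H(\dd y)\le1
\qquad\text{for all }H\in\M,\ d\in[0,\infty].
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: continuous costs.} Let
\(K^{(k)}(G)=\min_d\max_{u\in T_k}\int\ell_k(u,d,y)\,G(\dd y)\). These functions are
continuous. They increase to \(K\), by monotone convergence and because a minimum
over a compact set commutes with increasing limits of continuous functions.
Since \(\KL\) is lower semicontinuous, there are continuous functions
\(I_k(G,H)\ge0\) that increase to \(\KL(G\|H)\).

A law \(\nu\) of \((H,G)\) satisfies \(H\sim\Pi\) and \(\E[G\mid H]=H\) if and only if
\begin{equation}\label{eq:marg}
\iint f(H,y)\,G(\dd y)\,\dd\nu=\langle f\rangle\quad\text{for all continuous }f.
\end{equation}
Consider the set of \(\nu\) that satisfy \eqref{eq:marg},
\(\int I_k\,\dd\nu\le R\) and \(\int K^{(k)}\,\dd\nu\le g\). These sets are compact
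and decrease in \(k\). Their intersection is empty, by monotone convergence and
\(g<\Gamma_\Pi(R)\). Fix \(k\) for which the set is empty.

\emph{Step 2: duality.} For \(s\ge0\) and continuous \(f\), put
\[
V_{s,f}(H,G)=K^{(k)}(G)+sI_k(G,H)-\int f(H,y)\,G(\dd y).
\]
The function \(\int V_{s,f}\,\dd\nu+\langle f\rangle-sR\) is continuous and affine
in \(\nu\), and also in \((s,f)\). Its supremum over \((s,f)\) equals
\(\int K^{(k)}\,\dd\nu\) on the compact set where \eqref{eq:marg} holds and
\(\int I_k\,\dd\nu\le R\). Elsewhere the supremum is infinite. By Step~1, the
minimum of this supremum over all laws \(\nu\) on \(\M^2\) exceeds \(g\). These laws
form a compact convex set, so the minimax theorem of \citet{Sion} gives \((s,f)\)
with
\[
\min V_{s,f}+\langle f\rangle-sR>g .
\]
The inequality survives a small increase of \(s\), so we may take \(s>0\). After
adding a constant to \(f\), we have both \(\min V_{s,f}>0\) and
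\(\langle f\rangle-sR>g\).

\emph{Step 3: the bet.} Fix \((H,d)\), and let \(u^*\) minimize
\[
J_{H,d}(u)=\int\exp[\{f(H,y)-\ell_k(u,d,y)\}/s]\,H(\dd y)
\]
over \(T_k\). Let \(G\) be the law whose density with respect to \(H\) is
proportional to the integrand at \(u^*\). Then
\[
J_{H,d}'(u^*)=-\frac{J_{H,d}(u^*)}{s}\int\partial_u\ell_k(u^*,d,y)\,G(\dd y).
\]
So the first-order condition for minimizing \(J_{H,d}\) on \(T_k\) is also the
first-order condition for maximizing the concave function
\(u\mapsto\int\ell_k(u,d,y)\,G(\dd y)\). Hence \(u^*\) maximizes the latter, and
\[
0<V_{s,f}(H,G)\le\int\{\ell_k(u^*,d,y)-f(H,y)\}\,G(\dd y)+s\KL(G\|H)
=-s\log J_{H,d}(u^*).
\]
Thus \(J_{H,d}(u^*)<1\). By continuity, the same \(u^*\) works in a neighborhood of
\((H,d)\). Cover \(\M\times[0,\infty]\) by finitely many such neighborhoods, and let
\(b\) be the average of their bets under a subordinate partition of unity. Each
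\(J_{H,d}\) is convex, so \eqref{eq:cert} holds.
\end{proof}

We use the following consequence of Definition~\ref{def:stationary}, uniform
continuity and Birkhoff's theorem. Take any continuous function of \(F_t\in\M\) and
finitely many lags of \((\iota(L_t),\iota(r_t))\in[-1,1]^2\). Its time average
converges a.s.\ to the expectation of its stationary counterpart.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix \(g<\Gamma_\Pi(R)\), and take \(k,s,f,b\) from Lemma~\ref{lem:dual}. Put
\(\Psi(H,d,y)=\ell_k(b(H,d),d,y)\). By compactness, there is a concave
nondecreasing function \(\varpi\) with \(\varpi(0+)=0\) such that
\(|\Psi(H,d,y)-\Psi(H,d',y)|\le\varpi(\rho(d,d'))\) for all arguments. Fix
\(\delta>0\) and covers \(\mathcal C_n\) as in Definition~\ref{def:entropy}.

For each predictable \(\hat d\), iterating \eqref{eq:cert} gives
\[
\E_Q\exp\Big[\frac1s\sum_{t\le n}\{f(F_t,Y_t)-\Psi(F_t,\hat d_t,Y_t)\}\Big]\le1 .
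\]
By Markov's inequality, a union bound and the Borel--Cantelli lemma, almost
surely for all large \(n\),
\[
\min_{\hat d\in\mathcal C_n}\sum_{t\le n}\Psi(F_t,\hat d_t,Y_t)
\ge\sum_{t\le n}f(F_t,Y_t)-s\log(n^2|\mathcal C_n|).
\]
The variables \(f(F_t,Y_t)-\int f(F_t,y)F_t(\dd y)\) are bounded martingale
differences. Therefore \(n^{-1}\sum_{t\le n}f(F_t,Y_t)\to\langle f\rangle\) a.s.
Passing from the cover to the family by Jensen's inequality for \(\varpi\), we get
\begin{equation}\label{eq:oracle}
\liminf_n\ \inf_\eta\frac1n\sum_{t\le n}\Psi(F_t,d_t(\eta),Y_t)
\ge g-s\delta-\varpi(2\delta)\qquad\text{a.s.}
\end{equation}

It remains to replace \(b(F_t,\cdot)\) by a betting rule. Since \(b\) is uniformly
continuous, the Bernstein polynomial of \(b(H,\cdot)\) in the variable
\(\iota(d)\in[0,1]\), of a sufficiently high degree, is within \(\delta/2\) of
\(b(H,\cdot)\) uniformly in \((H,d)\). At \(H=\bar F_0\), its finitely many
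coefficients are \(T_k\)-valued measurable functions of
\((\bar r_0,\bar L_{-1},\bar r_{-1},\dots)\). By martingale convergence and the
theorems of Lusin and Weierstrass, each coefficient is an \(L^1\)-limit of
\(T_k\)-valued rational polynomials in finitely many of
\(\iota(\bar r_0),\iota(\bar L_{-1}),\dots\). Substituting close enough
approximations gives a \(T_k\)-valued betting rule \(b_j\) whose supremum distance
over \(d\) from \(b(\bar F_0,\cdot)\) has expectation at most \(\delta\). Hence
\[
\limsup_n\frac1n\sum_{t\le n}\sup_d|\lambda^j_t(d)-b(F_t,d)|\le\delta\qquad\text{a.s.}
\]
Keep only the \(j\)th term of \eqref{eq:W}, and use \(e\ge e_k\). The Lipschitz bound
on \(\ell_k\) and \eqref{eq:oracle} give
\(\liminf_nn^{-1}\log W_n\ge g-s\delta-\varpi(2\delta)-k^2\delta\) a.s. Let
\(\delta\downarrow0\), and then \(g\uparrow\Gamma_\Pi(R)\), along sequences.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:constant}]
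The continuous nonnegative functions \(B_k(G)=\min_d\int e_k(d,y)\,G(\dd y)\)
increase to \(\min_d\int e(d,y)\,G(\dd y)\). By \eqref{eq:equiv}, this limit exceeds
one for every law on \(\R\) with positive ES. Using compactness in case (i) and
monotone convergence in case (ii), we find nonrandom \(k\) and \(\Delta>0\) such that
\(\liminf_nn^{-1}\sum_{t\le n}B_k(F_t)\ge1+\Delta\) a.s.

For predictable \(\hat d\), the variable \(e_k(\hat d_t,Y_t)\in[0,k]\) has conditional
mean at least \(B_k(F_t)\). The Azuma--Hoeffding inequality gives
\[
Q\Big(\sum_{t\le n}\{e_k(\hat d_t,Y_t)-B_k(F_t)\}\le-nk\sqrt\delta\Big)
\le e^{-2n\delta}.
\]
Since \(R=0\), these probabilities are summable over \(n\) and
\(\hat d\in\mathcal C_n\). Passing from the cover to the family costs at most
\(k\delta\) per date asymptotically. Letting \(\delta\downarrow0\), we obtain
\[
\liminf_n\inf_\eta\frac1n\sum_{t\le n}e_k(d_t(\eta),Y_t)\ge1+\Delta\qquad\text{a.s.}
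\]
For \(u\le1/2\) and \(x\in[0,k]\), we have \(\log(1-u+ux)\ge u(x-1)-u^2k^2\). The
growth rate is thus at least \(u\Delta-u^2k^2\), which is positive for small \(u\).
\end{proof}

\subsection{Upper bounds on growth}

\begin{lemma}\label{lem:change}
Let \(P'\) and \(Q'\) be laws, let \(g\ge0\), and let \((\Lambda_n)\) be adapted.
Suppose that \(0<\Lambda_n<\infty\) and \(\limsup_nn^{-1}\log\Lambda_n\le g\)
\(Q'\)-a.s., and that \(\E_{Q'}[V/\Lambda_n]\le\E_{P'}V\) for all \(\F_n\)-measurable
\(V\ge0\). Then \(g\) is a rate limit for \(\{P'\}\) under \(Q'\).
\end{lemma}

\begin{proof}
For an e-process \(W'\), Markov's inequality gives
\(Q'(W'_n>n^2\Lambda_n)\le n^{-2}\). The first requirement follows from the
Borel--Cantelli lemma. For \(g<g''<g'\) and \(n=\lfloor(\log c)/g'\rfloor\), taking
\(V=\1_{\{\tau'_c\le n\}}\) gives
\[
Q'(\tau'_c\le n)\le e^{ng''}/c+Q'(\Lambda_n>e^{ng''})\to0 .\qedhere
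\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:garch}]
(b) Fix \(\delta>0\), and apply Proposition~\ref{prop:K}(b) to \(F^\circ\). Let
\(P'\in\mathcal P_0\) be the law under which \(Z_t-\tilde r\) has conditional law
\(P_{F^\circ}\), with the kernels of \(X_t\) unchanged. Put
\(\Lambda_n=\prod_{t\le n}A_{F^\circ}(Z_t-\tilde r)\). Comparing kernels date by
date gives \(\E_Q[V/\Lambda_n]\le\E_{P'}V\). By the strong law and
Lemma~\ref{lem:change}, \(\kappa+\delta\) is a rate limit. By Jensen's inequality,
\(\E_Q\log W'_n\le\E_Q\log\Lambda_n\le n(\kappa+\delta)\). Let \(\delta\downarrow0\).

(a) By Proposition~\ref{prop:garch}, Theorem~\ref{thm:lower} applies with \(R=0\).
Scale invariance gives \(\Gamma_\Pi(0)=\kappa\), so
\(\liminf_nn^{-1}\log W_n\ge\kappa\) a.s. Since \(W_n\ge1/2\), Fatou's lemma gives the
same bound for \(n^{-1}\E_Q\log W_n\). The matching upper bounds follow from (b),
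because \(\mathcal P_0\subseteq\mathcal H_0\). Part (b) also shows that each \(W_n\)
is finite a.s. Hence \(\tau_c\to\infty\), and the limit of \(\tau_c/\log c\) follows
from \(W_{\tau_c-1}<c\le W_{\tau_c}\).

(c) The innovation laws in \(\mathcal P_0\) have VaR at most
\(\VaR_p(F)\le\tilde r-\varepsilon\), which is the margin condition. In particular,
\(d=-\VaR_p(P_{F^\circ})\ge\varepsilon\). By \eqref{eq:gibbs},
\(\gamma^\star\le K_d(F^\circ)\le\KL(F^\circ\|P_{F^\circ})\le\kappa+\delta\) for every
\(\delta>0\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put \(g=\Gamma_\Pi(R)+\delta\). We draw the family at random and show that almost
every draw works.

\emph{Step 1: a decomposition.} Choose a feasible pair \((H,G)\) in
\eqref{eq:Gamma} with \(\E K(G)\le g-\delta/2\), and let \(I=\E\KL(G\|H)\). If
\(R>0\), we can ensure \(I<R\) by replacing \(G\) with \(H\) with a small independent
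probability, since \(K\) is bounded. If \(R=0\), then \(G=H\).

Represent the pair as \((H,G(H,U))\), where \(G(\cdot,\cdot)\) is Borel and \(U\) is
uniform on \([0,1]\) and independent of \(H\). After setting \(G(H,x)=H\) on a null
set, we have \(G(H,x)\ll H\) for all \((H,x)\) and \(\int_0^1G(H,x)\,\dd x=H\) for all
\(H\). Let \(w(H,x,y)\) be a finite, jointly measurable density of \(G(H,x)\) with
respect to \(H\). Write \(w_t(x)=w(H_t,x,\xi_t)\). Then \(\int_0^1w_t(x)\,\dd x=1\)
\(Q\)-a.s.

Take \(P_G\) and \(A_G\) from Proposition~\ref{prop:K}(b), with tolerance \(\delta/2\).
For laws without the required logarithmic moment, let \(P_G\) be the point mass at
zero and let \(A_G=\infty\). Almost surely, neither \(H\) nor \(G(H,U)\) is such a law.

\emph{Step 2: the family.} Let \(k_t=\lfloor tR/\log2\rfloor\). Draw iid uniform
labels \(\mathbf U=(U_{t,x}:t\ge1,\ x\in\{0,1\}^{k_t})\). For a branch
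\(a\in\{0,1\}^{\mathbb N}\), let \(U_t(a)\) be the label at date \(t\) indexed by the
first \(k_t\) digits of \(a\). For \(\eta=(j,a)\) with \(j\ge1\), put
\[
G^\eta_t=\begin{cases}H_t,&t<j,\\ G(H_t,U_t(a)),&t\ge j,\end{cases}
\qquad q_t(\eta)=r_t+\sigma_t\VaR_p(P_{G_t^\eta}).
\]
For fixed \(\mathbf U\), at most \((n+1)e^{nR}\) candidates are distinct up to date
\(n\). The entropy rate is therefore at most \(R\).

Let \(Q_\eta\) and \(P_\eta\) be the laws under which \(\xi_t\) has conditional law
\(G_t^\eta\) and \(P_{G_t^\eta}\), respectively. In both, the kernels of \(X_t\) are
those of \(Q\). Then \(P_\eta\) belongs to the exact null. With
\(\Lambda_n^\eta=\prod_{t\le n}A_{G_t^\eta}(\xi_t)\), comparing kernels gives
\(\E_{Q_\eta}[V/\Lambda_n^\eta]\le\E_{P_\eta}V\) for \(\F_n\)-measurable \(V\ge0\).
Let \(\dd a\) denote fair coin tossing, and put
\[
\widehat Q_j=\int Q_{(j,a)}\,\dd a,\qquad \widehat Q=\sum_{j\ge1}2^{-j}\widehat Q_j .
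\]

\emph{Step 3: the rate limit under \(\widehat Q\).} Let \(\mathbf Q_j\) be the joint
law obtained by drawing \(\mathbf U\) and \(a\) independently, and then the data from
\(Q_{(j,a)}\). Up to date \(n\), its density with respect to the product of the laws
of \(\mathbf U\) and \(a\) with \(Q\) is \(\prod_{t=j}^nw_t(U_t(a))\). It therefore has
a second description. The data have law \(Q\) and are independent of \(a\). Given
both, the labels are independent, \(U_t(a)\) has density \(w_t\) for \(t\ge j\), and
all other labels are uniform.

In this description, \((H_t,\xi_t,U_t(a))_{t\ge j}\) is a factor of the product of
an ergodic sequence and an iid sequence. It is thus stationary and ergodic. Its
marginal law is that of \((H,\xi,U)\), where \(\xi\) has law \(G(H,U)\) given \((H,U)\).
The negative parts of \(\log w\) and \(\log A\) are integrable, because \(1/w\) and
\(1/A\) have mean at most one. Birkhoff's theorem gives, \(\mathbf Q_j\)-a.s.,
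\begin{equation}\label{eq:spine}
\frac1n\sum_{t=j}^n\log w_t(U_t(a))\to I,\qquad
\lim_n\frac1n\log\Lambda_n^{(j,a)}\le\E K(G)+\frac\delta2\le g .
\end{equation}
Here every factor of \(\Lambda_n^{(j,a)}\), including the first \(j-1\), is a.s.\
positive and finite. By Fubini's theorem, for almost every \(\mathbf U\),
Lemma~\ref{lem:change} applies to \((P_\eta,Q_\eta)\) for all \(j\) and almost all
\(a\). Integrating over \(\eta\), with dominated convergence for the statement on
tests, shows that \(g\) is a rate limit for the exact null under \(\widehat Q\).

Both parts of the definition of a rate limit pass to absolutely continuous laws.
It remains to show that \(Q\ll\widehat Q\) for almost every \(\mathbf U\). For
\(R=0\) we have \(\widehat Q=Q\), so assume \(I<R\).

\emph{Step 4: \(\widehat Q_1\ll Q\).} On \(\F_n\), the density of \(\widehat Q_j\) with
respect to \(Q\) is
\[
N_n^j=\int\prod_{t=j}^nw_t(U_t(a'))\,\dd a'.
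\]
Let \(N^j=\limsup_nN^j_n\). By the Lebesgue decomposition for density martingales
\citep[Section~4.3]{Durrett}, \(N_n^j\to N^j\) almost surely under both laws, and
\begin{equation}\label{eq:lebesgue}
\widehat Q_j(B)=\int_BN^j\,\dd Q+\widehat Q_j(B\cap\{N^j=\infty\}).
\end{equation}
Under \(\mathbf Q_1\), condition on the data, on \(a\), and on the labels \(U_t(a)\).
For an independent branch \(a'\), let \(t\in\{0,\dots,n\}\) be the last date at which
the first \(k_t\) digits of \(a'\) and \(a\) agree. Each value \(t\) has probability at
most \(2^{-k_t}\). After that date, the labels of \(a'\) are independent uniforms,
so its remaining factors have mean one. The conditional mean of \(N_n^1\) is
therefore at most
\[
\sum_{t\ge0}2^{-k_t}\prod_{i=1}^tw_i(U_i(a)).
\]
This series converges a.s., by \eqref{eq:spine} and \(I<R\). Conditional Fatou gives
\(N^1<\infty\) \(\mathbf Q_1\)-a.s. By \eqref{eq:lebesgue},
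\(\dd\widehat Q_1=N^1\,\dd Q\) for almost every \(\mathbf U\).

\emph{Step 5: \(Q\ll\widehat Q\).} Now let \(\mathbf U\) be independent of data drawn
from \(Q\). Step~4 gives \(\E N^1=1\), while Fatou's lemma gives
\(\E[N^1\mid\text{data}]\le1\). So this conditional mean equals one, and
\(\{N^1>0\}\) has positive conditional probability for almost every data path.

Since \(N^j_n\le N_n^{j+1}\max_xw_j(U_{j,x})\), the events \(\{N^j>0\}\) increase
with \(j\). Given the data, \(N^j\) depends only on labels with dates \(t\ge j\). The
union of these events is therefore a tail event of the labels. By Kolmogorov's
zero--one law, it has conditional probability one. Thus, for almost every
\(\mathbf U\), we have \(\sum_j2^{-j}N^j>0\) \(Q\)-a.s. Formula \eqref{eq:lebesgue} now
gives \(Q\ll\widehat Q\), which proves the first assertion.

\emph{Step 6: failure of power one.} If \(\Gamma_\Pi(R_0)=0\) with \(R_0<R\), use a
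minimizing pair for \(R_0\) in Step~1. Then \(K(G)=0\) a.s., so \(P_G=G\) a.s. By
Step~3, each \((H_t,U_t(a))\) has the law of \((H,U)\) under \(\mathbf Q_1\). Hence
\(Q_{(1,a)}=P_{(1,a)}\) for almost every \((\mathbf U,a)\). For almost every
\(\mathbf U\), the law \(\widehat Q_1\) is thus a mixture of null laws, and
\(\widehat Q_1\ll Q\) by Step~4. A test that stops \(Q\)-a.s.\ also stops
\(\widehat Q_1\)-a.s., so its level cannot be less than one.
\end{proof}

\end{document}
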